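# Power envelope and sample size thresholds for rotation-invariant tests on high-dimensional spherical data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of independence between a vector $x$, uniformly distributed on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and a response $y$. The dependence may have any form, provided that its Rényi information $J$ of order two is finite. We show that, when $n(1+J)/p\to0$, the largest power of a rotation-invariant test of size $\alpha$ from $n$ observations is $\Phi(n\|M\|_F/\sqrt{2p}-z_\alpha)+o(1)$, where $M=\mathrm{Var}\{E(x\mid y)\}$. In this range, therefore, no invariant test detects a dependence that leaves $x$ uncorrelated with every function of $y$. The order of the range is best possible. For a binary response with non-vanishing class probabilities, it follows that the extended cross-data-matrix correlation test is asymptotically most powerful invariant against local alternatives of any form. We also determine the least sample size for a given size and power. Finally, for Lipschitz densities bounded away from zero, we show that conditional moments of order $k$ and higher are invisible to invariant tests when $n=o(p^{k/(k+1)})$. Each of these exponents is attained by a model with nonzero correlation.

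**Keywords:** Cross-data-matrix methodology; HDLSS; Hypercontractivity; Independence test; Power envelope; Sample size determination.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) problems, the dimension $p$ and the sample size $n$ satisfy $n/p\to0$. Many methods for such data use the observations only through their distances and inner products, whose geometry was described by Hall et al. [9]. Yata and Aoshima [27] constructed a correlation test of this kind by the extended cross-data-matrix (ECDM) methodology. They obtained its asymptotic power and a sample size that assures a given size and power. They treated two high-dimensional vectors in [28].

A correlation test is designed for linear dependence. One would hope to do better with an omnibus test, such as distance correlation [25] or a kernel test. However, Zhu et al. [29] found that these statistics reduce to correlation statistics in high dimensions. See also Han and Shen [10], and Yan and Zhang [26] for two-sample tests. Those results concern particular statistics, so they leave room for a better test.

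Bounds for all tests, or all invariant tests, are available for particular alternatives. Ingster et al. [12] and Ramdas et al. [22] treated Gaussian linear models, and Onatski et al. [21] treated a spiked covariance matrix. The work closest to ours is Cutting et al. [3], who expanded the invariant likelihood ratio for testing uniformity on a sphere against monotone, rotationally symmetric alternatives. Here we allow every invariant test and impose no model on the dependence.

Let $\nu$ be the uniform distribution on $\{x\in\mathbb R^p:\|x\|^2=p\}$, where $p\ge3$. It has mean zero and covariance matrix $I_p$. Let $\xi_j=(x_j,y_j)$, $j=1,\dots,n$, be i.i.d. copies of $(x,y)\sim P$. The response $y$ takes values in a standard Borel space and has law $\mu$. Let $P_0=\nu\otimes\mu$. In Sections 2 and 3 we use the following assumptions as indicated:

**(A-i)** The law of $x$ is $\nu$, and $P$ has a density $f$ with respect to $P_0$ such that $J=\log\int f^2\,dP_0<\infty$.

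**(A-ii)** $nd/p\to0$ as $p\to\infty$, where $d=1+J$.

The law $P$ may change with $p$ in any way. We test the independence model $P_0$ against $P$, and write $E_0$ and $E_P$ for the two expectations. Let

$$m(y)=E_P(x\mid y),\qquad M=E\{m(y)m(y)^T\},\qquad \omega=\frac{n\|M\|_F}{\sqrt{2p}},$$

where $\|\cdot\|_F$ is the Frobenius norm. The matrix $M$ is that of sliced inverse regression [17]. It vanishes exactly when $x$ is uncorrelated with every square-integrable function of $y$.

**Remark 1.** If $y$ takes at most $K$ values, then $J\le\log K$, even when $y$ is an arbitrary measurable function of $x$. If $y=\psi(x)+\varepsilon$ with $|\psi|\le B$ and independent $\varepsilon\sim N(0,1)$, then Jensen's inequality gives $J\le4B^2$. For fixed $K$ or $B$, (A-ii) is just the HDLSS condition $n/p\to0$.

A test $\phi\in[0,1]$ is *invariant* if it is unchanged when one orthogonal matrix is applied to all of $x_1,\dots,x_n$. Examples are the ECDM test, distance correlation, tests with radial kernels, and nearest-neighbor tests. There is no restriction on computation or on the use of the $y_j$. With $dO$ the Haar probability measure on the orthogonal group, put

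$$L_n=\int\prod_{j=1}^nf(Ox_j,y_j)\,dO .$$

Then

$$E_P\,\phi=E_0(L_n\phi)\quad\text{for every bounded invariant statistic }\phi. \tag{1}$$

**Remark 2.** For a test that is not invariant, $E_0(L_n\phi)$ is its power averaged over all orientations of the dependence. The upper bounds in Theorems 2.1 and 2.2 hold for this average. They therefore also hold, in the averaged sense, when one observes $\Gamma x+b$ for any fixed $\Gamma$ and $b$. A test that exploits given coordinates may do better at particular orientations. We make no claim at a fixed orientation for a non-spherical population. A spherical vector of random length, such as a standard normal vector, is covered by rescaling it and including its length in $y$.

In Section 2, we obtain the power envelope of invariant tests and give conditions under which the ECDM test attains it. In Section 3, we determine the least sample size for a given size and power. In Section 4, we find the sample sizes at which higher conditional moments become visible. All proofs are in the Appendix. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

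## 2. Power of invariant tests

### 2.1. Uncorrelated alternatives

**Theorem 2.1.** *Assume (A-i) and $M=0$. For all $n$ and $p$, every invariant test $\phi$ satisfies*

$$|E_P\,\phi-E_0\,\phi|\le C\,\frac{nd}{p}.$$

The theorem needs no smoothness, noise or low-dimensional structure. The next result shows that $p/d$ is the right order for all $d$ up to order $p$.

**Proposition 2.1.** *Let $2\le r\le p$. Let $s$ be the vector of signs of the first $r$ coordinates of $x\sim\nu$, and let $y=\{s,-s\}$. Then $M=0$ and $J=(r-1)\log2$. For $n\ge2$, there is an invariant test whose two error probabilities are at most $Cp/(nr)$.*

Theorem 2.1 also limits prediction. Call a classifier invariant if the law of its output is unchanged when the training vectors and the new vector undergo the same orthogonal transformation.

**Corollary 2.1.** *Assume that $x\sim\nu$, that $y$ takes at most $K$ values, and that all classes have the same mean. If $n(1+\log K)\le cp$, an invariant classifier trained on $n$ observations classifies a new one correctly with probability at most*

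$$\max_y\mu(\{y\})+C(1+\log K)\frac{\sqrt n}{p}.$$

Ng [20] and Li et al. [18] proved lower bounds for invariant learning of particular targets. Corollary 2.1 applies to every labeling with equal class means.

### 2.2. Power envelope

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal c.d.f. and let $\Phi(z_\alpha)=1-\alpha$. Define

$$\pi_n=\sup\{E_P\,\phi:\ \phi\text{ is invariant and }E_0\,\phi\le\alpha\},$$

$$T_n=\frac1p\sum_{i<j}x_i^Tx_j\;m(y_i)^Tm(y_j).$$

**Theorem 2.2.** *Assume (A-i) and (A-ii). Then, as $p\to\infty$,*

$$\pi_n=\Phi\Big(\frac{n\|M\|_F}{\sqrt{2p}}-z_\alpha\Big)+o(1). \tag{2}$$

*If in addition $\omega$ has a limit in $(0,\infty)$, then $L_n=\exp(T_n-\omega^2/2)+o_p(1)$ under $P_0$. In that case, the test that rejects when $T_n>\omega z_\alpha$ has size $\alpha+o(1)$ and attains (2).*

Thus an invariant test gains nothing asymptotically from knowing the whole density $f$ rather than only the inner products $m(y)^Tm(y')$.

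### 2.3. Optimality of the ECDM test

Let $y$ be real, with variance $\sigma_*^2>0$, and let $\sigma=\mathrm{Cov}(x,y)$. We recall the test of [27]. For each pair $i<j$, a fixed rule divides the indices into two halves, of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$, containing $i$ and $j$ respectively. A tilde denotes subtraction of the mean of an observation's own half. With $u_n=n_1n_2/\{(n_1-1)(n_2-1)\}$, put

$$\widehat T=u_n\binom n2^{-1}\sum_{i<j}\tilde x_i^T\tilde x_j\,\tilde y_i\tilde y_j,\qquad W_n=u_n\binom n2^{-1}\sum_{i<j}(\tilde x_i^T\tilde x_j)^2 .$$

The ECDM test rejects when $n\widehat T/(S_*\sqrt{2W_n})>z_\alpha$, where $S_*$ is the sample variance of $y$.

**Corollary 2.2.** *Assume (A-i) and (A-ii), that $y$ has bounded kurtosis, and that $\omega$ has a limit in $(0,\infty)$. If*

$$\frac{\|\sigma\|^2}{\sigma_*^2\|M\|_F}\to1, \tag{3}$$

*then the ECDM test has size $\alpha+o(1)$ and power $\pi_n+o(1)$.*

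**Remark 3.** If $m(y)$ is affine in $y$, then $M=\sigma\sigma^T/\sigma_*^2$ and (3) holds. Formula (2) is then the power formula in Theorem 2.2 of [27] with $\Sigma=I_p$. Every function of a binary response is affine. Hence, for two classes with probabilities bounded away from zero, Corollary 2.2 applies whatever the shape of the classes.

**Remark 4.** The main tool is Lemma A.3, a moment bound on the orthogonal group that holds for moments of order up to $cp/d$. Hypercontractivity on the sphere and on this group was used by Klartag and Regev [15]. Ellis et al. [6] obtained such inequalities by coupling Haar and Gaussian matrices. We compare the two by a positivity argument based on the classical Casimir relation for dual pairs [11]. The passage from a second moment to the form of $L_n$ follows Janson [13].

## 3. Sample size determination

Fix $\alpha,\beta\in(0,1/2)$. Let $n_\star$ be the least $n$ for which some invariant test has size at most $\alpha$ and power at least $1-\beta$. For $M\neq0$, put

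$$C_\star=\frac{(z_\alpha+z_\beta)\sqrt{2p}}{\|M\|_F}.$$

**Theorem 3.1.** *Assume (A-i) and $C_\star d/p\to0$. Then $n_\star/C_\star\to1$ as $p\to\infty$.*

**Remark 5.** Suppose that $m(y)$ is affine, and let $\Delta=\|\sigma\|^2/(\sigma_*^2p)$ be the effect size of [27]. Then $C_\star=(z_\alpha+z_\beta)\sqrt{2p}/(\Delta p)$, which is the leading term of the sample size (12) of [27] for $\Sigma=I_p$. Under the conditions of Theorem 3.1, no invariant test improves this term by using nonlinear features of the dependence.

## 4. Sample sizes for higher moments

When the correlation is detectable, one may ask what else can be learned about $P$. We therefore compare two laws $P$ and $Q$, both of which may be far from independence. In place of (A-i), we assume the following.

**(A-iii)** Under both $P$ and $Q$, the law of $y$ is $\mu$. Their densities $f$ and $g$ with respect to $P_0$ are at least $b>0$ and are $\Lambda$-Lipschitz in $x$ for every $y$.

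Here the law of $x$ need not be uniform, and $y$ may be constant.

**Theorem 4.1.** *Assume (A-iii), and let $k\ge1$. Suppose that the conditional moments of $x$ given $y$ of all orders less than $k$ are the same under $P$ and $Q$. For all $n$ and $p$, every invariant test $\phi$ satisfies*

$$|E_P\,\phi-E_Q\,\phi|\le C\,\Big(\frac{n^{k+1}}{p^k}\Big)^{1/2}\|f-g\|_{L^2(P_0)},$$

*where $C$ depends only on $k$, $b$ and $\Lambda$.*

For fixed $b$ and $\Lambda$, the last norm is bounded. Hence, when $n=o(p^{2/3})$, the conditional means determine the joint law of the Gram matrix and the responses up to $o(1)$ in total variation. When $n=o(p^{3/4})$, the first two conditional moments determine it, and so on.

All these exponents are attained. Let $x\sim\nu$ have first coordinate $t$, and let $h_0,h_1,\dots$ be the orthonormal polynomials of $t$, with $h_1(t)=t$. For a link $a:\mathbb R\to[-1/2,1/2]$, let $P_a$ be the model in which $y=\pm1$ and $E(y\mid x)=a(t)$. Write $a_j=E\{a(t)h_j(t)\}$.

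**Theorem 4.2.** *Fix $k\ge2$. Let $a$ and $a'$ be links whose Lipschitz constants are bounded in $p$. Assume that $a_0=0$, that $a_j=a'_j$ for $j<k$, and that $|a_1|$ and $|a_k-a'_k|$ are bounded away from zero.*

(i) *If $n/p^{k/(k+1)}\to0$, then $E_{P_a}\phi-E_{P_{a'}}\phi\to0$ uniformly over invariant tests.*

(ii) *If $n/p^{k/(k+1)}\to\infty$, then some invariant test of $P_a$ against $P_{a'}$ has both error probabilities tending to zero.*

**Remark 6.** Such links exist for every $k$. Multiply a fixed smooth, nonnegative bump function by a combination of $h_0,\dots,h_k$. The matrix that maps this combination to $(a_0,\dots,a_k)$ has a positive definite limit, so any sufficiently small coefficients can be prescribed.

**Remark 7.** The condition on $a_1$ is essential. If $a_0=a_0'=a_1=a'_1=0$, Theorem 2.1 shows that the two models cannot be separated by invariant tests for any $n=o(p)$. The test in (ii) uses the correlation to estimate a direction, and then examines the $k$th moment along it. Exponents of the same form occur for functionals of an unknown covariance matrix in Kong and Valiant [16]. A related sequence of transitions for Wishart matrices is given by Chételat and Wells [2].

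**Remark 8.** Theorem 4.1 is proved by repeated integration by parts on the rotation group, in the manner of Stein's method. The idea of bounding a test through a dual expansion in the independent observations is borrowed from work on low-degree polynomials [23, 24]. Here the tests are not restricted to polynomials.

## Appendix A.

We use standard facts on spherical harmonics [4] and compact groups [1, 8]. Let $\mathcal H_k\subset L^2(\nu)$ be the space of harmonics of degree $k$. It is absolutely irreducible under $SO(p)$, and

$$\dim\mathcal H_k\ge\binom{p+k-2}{k}\ge\max\Big\{2^{\min(k,\,p-2)},\ \frac{(p-1)^k}{k!}\Big\}. \tag{A.1}$$

We also use Gaussian hypercontractivity [14, Chapter 5]: a polynomial $Y$ of degree $k$ in independent normal variables satisfies $\|Y\|_q\le(q-1)^{k/2}\|Y\|_2$ for $q\ge2$. The same inequality holds in $L^q(\nu)$ for $Y\in\mathcal H_k$. To see this, write a normal vector as $\rho x$ with $\rho$ independent of $x\sim\nu$, and use $\|\rho^k\|_q\ge\|\rho^k\|_2$.

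Until Lemma A.5, we assume (A-i). Let $f_k(\cdot,y)$ be the projection of $f(\cdot,y)$ on $\mathcal H_k$. Define

$$A_k=\int f_k(\cdot,y)\otimes f_k(\cdot,y)\,d\mu(y),\qquad R_k(O)=\int f_k(x,y)f_k(Ox,y)\,dP_0,$$

and put $R_+=\sum_{k\ge2}R_k$ and $\tau=\|M\|_F$. Then $f_0=1$, $f_1=x^Tm(y)$ and $R_1(O)=\mathrm{tr}(MO)$. Also, $|R_k|\le\mathrm{tr}A_k$ and $\sum_k\mathrm{tr}A_k=e^J$. Since $x\sim\nu$ under $P$, every $Y\in\mathcal H_k$ satisfies

$$\langle Y,A_kY\rangle=E[\{E_P(Y(x)\mid y)\}^2]\le\|Y\|_2^2 .$$

Hence $0\preceq A_k\preceq I$, and in particular $M\preceq I_p$. With $O$ Haar distributed, we have $ER_+=0$ and

$$E_0L_n^2=E(1+R_1+R_+)^n. \tag{A.2}$$

**Lemma A.1.** *For $k\ge1$ and even $q$ with $2\le q<p$,*

$$\|R_k\|_q\le\Big(\frac{q-1}{p-q}\Big)^{k/2}\sqrt{k!}\,\|A_k\|_F,\qquad ER_1^q\le\frac{(q-1)!!\;\tau^q}{(p-q)^{q/2}} .$$

**Proof of Lemma A.1.** Consider real polynomials in a $p\times q$ matrix $Z=(z_1,\dots,z_q)$, with the inner product $[F,F']=F(\partial)F'|_{Z=0}$. Multiplication by $z_{ai}$ is adjoint to $\partial_{ai}$. Put

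$$\Delta_{ij}=\sum_a\partial_{ai}\partial_{aj},\qquad D_{ij}=\sum_az_{ai}\partial_{aj},\qquad X_{ab}=\sum_i(z_{ai}\partial_{bi}-z_{bi}\partial_{ai}).$$

On homogeneous polynomials of degree $N$, moving all derivatives to the right gives

$$-\sum_{a<b}X_{ab}^2=(p-q-1)N+\sum_{i,j}D_{ij}D_{ji}-\sum_{i,j}z_i^Tz_j\,\Delta_{ij}.$$

The operator $D_{ji}$ is adjoint to $D_{ij}$, and $D_{ii}$ has nonnegative integer eigenvalues. Thus $\sum_{i,j}D_{ij}D_{ji}\succeq\sum_iD_{ii}^2\succeq N$. An orthogonally invariant $F$ of degree $N$ is annihilated by every $X_{ab}$, so

$$\sum_{i,j}[\Delta_{ij}F,\Delta_{ij}F]\ge(p-q)N\,[F,F].$$

Each $\Delta_{ij}F$ is again invariant. For $N=2l$, iteration gives

$$\frac1{2^ll!}\sum_{i_1,j_1,\dots,i_l,j_l}(\Delta_{i_1j_1}\cdots\Delta_{i_lj_l}F)^2\ge(p-q)^l[F,F]. \tag{A.3}$$

Now let $F$ be any homogeneous polynomial of degree $2l$, and let $G$ be a $p\times p$ matrix of independent standard normal variables. We have

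$$E\exp\{\mathrm{tr}(W^TGZ)\}=\exp\Big(\frac12\sum_{i,j}w_i^Tw_j\;z_i^Tz_j\Big).$$

Applying $F(\partial_W)F(\partial_Z)$ at zero shows that the left side of (A.3) equals $E[F,F(G\,\cdot)]$. That side is unchanged when $F$ is replaced by its orthogonal average $\bar F$, and $[\bar F,\bar F]=E[F,F(O\,\cdot)]$. Therefore

$$E[F,F(O\,\cdot)]\le(p-q)^{-l}E[F,F(G\,\cdot)]. \tag{A.4}$$

Identify $\mathcal H_k$ with the traceless symmetric $k$-tensors. By irreducibility, the two inner products are proportional. Diagonalizing $A_k$ gives

$$R_k(O)=\sum_s\lambda_s\langle S_s,O^{\otimes k}S_s\rangle,$$

where the $\lambda_s\ge0$ are its eigenvalues and the tensors $S_s$ are orthonormal. Define $R_k(G)$ by the same formula. Then $R_k(G)^q$ is a combination, with nonnegative coefficients, of terms $[F,F(G\,\cdot)]$ with $F=\prod_{i=1}^q\langle S_{s_i},z_i^{\otimes k}\rangle$. Hence (A.4) yields

$$ER_k(O)^q\le(p-q)^{-kq/2}ER_k(G)^q.$$

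In Wick's formula for $ER_k(G)^2$, a pairing inside one factor takes a trace of some $S_s$ and vanishes. Each of the other $k!$ pairings contributes $\sum_s\lambda_s^2$. Hypercontractivity now proves the first bound. The second follows from $R_1(G)\sim N(0,\tau^2)$. ∎

**Lemma A.2.** *Let $\gamma=E_P\{x^TMm(y)\}^2$. Then*

$$k!\,\|A_k\|_F^2\le\{e(k+2J)\}^k,\qquad E\|m(y)\|^4\le Cd^2,\qquad \gamma\le C\tau^2(d+\tau\log p)+p^{-5}.$$

**Proof of Lemma A.2.** Put $J_y=\log\int f(x,y)^2d\nu(x)\ge0$, so that $Ee^{J_y}=e^J$. For $q\ge2$, interpolation between $L^1$ and $L^2$ gives $\|f(\cdot,y)\|_{q/(q-1)}\le e^{J_y/q}$. By duality and hypercontractivity,

$$\|f_k(\cdot,y)\|_2^2\le(q-1)^ke^{2J_y/q}.$$

Jensen's inequality then gives $\mathrm{tr}A_k\le(q-1)^ke^{2J/q}$. Take $q=2+2J/k$, and use $\|A_k\|_F^2\le\mathrm{tr}A_k$ and $k!\le k^k$. This proves the first bound.

Hölder's inequality with $q=2+J_y$ gives

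$$E_P\{(v^Tx)^2\mid y\}\le2e(2+J_y)\|v\|^2\quad\text{for all }v. \tag{A.5}$$

Hence $\|m(y)\|^2\le2e(2+J_y)$. Since $\mu(J_y>J+t)\le e^{-t}$, the second bound follows.

For the third, apply (A.5) with $v=Mm(y)$ on the event $J_y\le J+7\log p$. On its complement, use $|x^TMm(y)|\le p$. Finally, $E\|Mm(y)\|^2=\mathrm{tr}M^3\le\tau^2\min(1,\tau)$. ∎

**Lemma A.3.** *If $1\le q\le cp/d$, then $\|R_+\|_q\le Cqd/p$.*

**Proof of Lemma A.3.** After rounding $q$ up and adjusting the constants, we may assume that $q$ is even and $qd/p\le1/100$. We divide the degrees into three ranges.

First let $2\le k\le p/(50q)$. Lemmas A.1 and A.2 give

$$\|R_k\|_q\le\{2eq(k+2J)/p\}^{k/2}.$$

The quantity in braces is at most $1/4$ and also at most $2ekqd/p$. Thus $\|R_k\|_q\le2ek\,2^{2-k}qd/p$, and these bounds sum to at most $Cqd/p$.

Next let $p/(50q)<k\le p/100$. Put $r_k=R_k/\mathrm{tr}A_k$, ignoring zero terms, so that $|r_k|\le1$. Let $s$ be the largest even integer not exceeding $p/(50k)$. Then $2\le s\le q$ and $p/100\le sk\le p/50$. Since $\|A_k\|_F\le\mathrm{tr}A_k$, Lemma A.1 gives

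$$E|r_k|^q\le Er_k^s\le(2sk/p)^{sk/2}\le25^{-p/200}.$$

Last, let $k>p/100$. Schur orthogonality and (A.1) give

$$E|r_k|^q\le Er_k^2\le1/\dim\mathcal H_k\le2^{-p/100}.$$

The last two ranges together contribute at most $e^{-c_1p/q}\sum_k\mathrm{tr}A_k\le e^{J-c_1p/q}$, for an absolute $c_1>0$. When $c$ is small enough, this is at most $e^{-c_1p/(2q)}\le Cq/p$. ∎

**Proof of Theorem 2.1.** We may assume that $nd/p$ is smaller than a fixed constant. Since $R_1=0$ and $ER_+=0$, it follows from (A.2), Lemma A.3 and $\binom nj\le(en/j)^j$ that

$$E_0(L_n-1)^2=\sum_{j=2}^n\binom njER_+^j\le\sum_{j\ge2}\Big(\frac{Cnd}p\Big)^j\le C\Big(\frac{nd}p\Big)^2. \tag{A.6}$$

Now use (1) and Schwarz's inequality. ∎

**Proof of Proposition 2.1.** The $2^{r-1}$ classes are equally likely and symmetric about the origin. This gives the values of $J$ and $M$. Let $U$ be the U-statistic with the invariant kernel

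$$H=\{(x^Tx')^2/p-1\}\{(s^Ts')^2/r-1\}.$$

Each factor has a bounded fourth moment, so $EH^2\le C$ under both laws. Under $P_0$, the kernel is degenerate with mean zero, so $E_0U^2\le C/n^2$.

Write $x^{(a)}$ for the coordinates of $x$. Their signs are independent of each other and of their absolute values, and $E|x^{(1)}x^{(2)}|=2/\pi$. Hence

$$E_P(H\mid x)=\frac4{\pi pr}\sum_{a\ne b\le r}|x^{(a)}x^{(b)}|.$$

This has mean $\theta=8(r-1)/(\pi^2p)$ and $L^2$ norm at most $\pi\theta/2$. Therefore $\mathrm{Var}_P(U)\le C(\theta^2/n+1/n^2)$. By Chebyshev's inequality, the test that rejects when $U>\theta/2$ has error probabilities at most $C\{1/n+1/(n\theta)^2\}$. This is at most $Cp/(nr)$ when $nr\ge p$. Otherwise the claim is trivial. ∎

**Proof of Corollary 2.1.** Let $Q_j$ be the law of $j$ observations with density $L_j$. The chain rule for Kullback–Leibler divergence gives

$$\mathrm{KL}(Q_{2n}\|P_0^{2n})=\sum_{j=0}^{2n-1}\delta_j,\qquad \delta_j=\mathrm{KL}(Q_{j+1}\|Q_j\otimes P_0).$$

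Deleting the first observation shows that $\delta_j\ge\delta_{j-1}$. Equal class means imply $M=0$, so (A.6) gives

$$\delta_n\le n^{-1}\log E_0L_{2n}^2\le Cnd^2/p^2.$$

By (1), the probability of correct classification is the same under $P^{n+1}$ and $Q_{n+1}$. Under $Q_n\otimes P_0$ it is at most $\max_y\mu(\{y\})$. Pinsker's inequality and $d\le1+\log K$ complete the proof. ∎

**Lemma A.4.** *Assume (A-ii) and that $\omega\to\omega_0<\infty$. Then $\limsup E_0L_n^2\le e^{\omega_0^2}$. If $\omega_0>0$, then $n\to\infty$, $T_n\Rightarrow N(0,\omega_0^2)$ under $P_0$, and $T_n\Rightarrow N(\omega_0^2,\omega_0^2)$ under $P$.*

**Proof of Lemma A.4.** The odd moments of $R_1$ vanish. Thus Lemma A.1 gives

$$E(1+R_1)^n\le\exp\Big\{\frac{n^2\tau^2}{2(p-n)}\Big\}\to e^{\omega_0^2}.$$

Moreover,

$$|(1+R_1+R_+)^n-(1+R_1)^n|\le(1+|R_1|)^n\{(1+|R_+|)^n-1\}.$$

Expand both factors binomially. By Lemma A.1, the first has $L^2$ norm at most $1+\sum_{j\ge1}(C\omega/\sqrt j)^j=O(1)$. By Lemma A.3, the second has $L^2$ norm at most $\sum_{j\ge1}(Cnd/p)^j=o(1)$. With (A.2), this proves the first claim. By (1), it also gives

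$$E_P|\phi|=O\{(E_0\phi^2)^{1/2}\}\quad\text{for bounded invariant statistics }\phi. \tag{A.7}$$

Let $\omega_0>0$. Lemma A.2 gives $\tau^2\le\mathrm{tr}M\le Cd$. Hence $\omega^2\le Cn(nd/p)$, so $n\to\infty$. The same lemma gives

$$\frac{n^3\gamma}{p^2}\le C\omega^2\Big(\frac{nd}p+\frac{\omega\log p}{\sqrt p}\Big)+o(1)\to0. \tag{A.8}$$

Write $m_j=m(y_j)$ and $T_n=\sum_jV_j$, where $V_j=p^{-1}\sum_{i<j}x_i^Tx_j\,m_i^Tm_j$. We use the following case of McLeish's theorem [19]: if martingale differences $V_j$ satisfy $E\max_jV_j^2\to0$ and $\sum_jV_j^2\to\omega_0^2$ in probability, then $\sum_jV_j\Rightarrow N(0,\omega_0^2)$.

Under $P_0$, the $V_j$ are martingale differences. Jensen's inequality gives $E(m_1^TMm_1)^2\le\gamma$ and $E(m_1^Tm_2)^4\le3E\|m_1\|^4\le Cd^2$. Conditioning on the responses, we obtain

$$\sum_jE_0V_j^4\le\frac9{p^2}\sum_jE\Big\{\sum_{i<j}(m_i^Tm_j)^2\Big\}^2\le C\,\frac{n^2d^2+n^3\gamma}{p^2}\to0. \tag{A.9}$$

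The sum of the conditional variances is

$$\frac1p\sum_i(n-i)\,m_i^TMm_i+\frac2{p^2}\sum_{l<i}(n-i)\,x_l^Tx_i\;m_l^TMm_i .$$

The first term has mean $\binom n2\tau^2/p\to\omega_0^2$ and variance at most $n^3\gamma/p^2$. The second has mean zero and variance at most $Cn^4\tau^4/p^3\to0$. By (A.9), $\sum_jV_j^2\to\omega_0^2$ in probability and $E_0\max_jV_j^4\to0$. This proves the limit under $P_0$.

The $V_j$ are invariant. Hence (A.7) shows that $\sum_jV_j^2\to\omega_0^2$ in probability under $P$, and that $E_P\max_jV_j^2\to0$. Under $P$, the conditional mean of $V_j$ given $\xi_1,\dots,\xi_{j-1}$ is

$$b_j=p^{-1}\sum_{i<j}x_i^TMm_i .$$

We have $E_P\sum_jb_j=\binom n2\tau^2/p\to\omega_0^2$. By (A.8),

$$\mathrm{Var}_P\Big(\sum_jb_j\Big)\le\frac{n^3\gamma}{p^2}\to0,\qquad E_P\sum_jb_j^2\le\frac{n^3\tau^4+n^2\gamma}{p^2}\to0 .$$

McLeish's theorem therefore applies to $V_j-b_j$, which proves the limit under $P$. ∎

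**Proof of Theorem 2.2.** By passing to subsequences, we may assume that $\omega\to\omega_0\in[0,\infty]$. If $\omega_0=0$, Lemma A.4 gives $E_0(L_n-1)^2\to0$, so $\pi_n\to\alpha$.

Let $0<\omega_0<\infty$. Put $\lambda(t)=\exp(t-\omega_0^2/2)$ and let $Z\sim N(0,\omega_0^2)$. For bounded continuous $\psi$, (1) gives

$$E_0\{L_n-\psi(T_n)\}^2=E_0L_n^2-2E_P\psi(T_n)+E_0\psi(T_n)^2 .$$

By Lemma A.4, its upper limit is at most $E\{\lambda(Z)-\psi(Z)\}^2$. Take $\psi=\min(\lambda,B)$ and let $B\to\infty$. This shows that $L_n-\lambda(T_n)\to0$ in $P_0$-probability.

Put $\kappa=\lambda(\omega_0z_\alpha)$. The $L_n$ are uniformly integrable, so every test of size at most $\alpha$ satisfies

$$E_0(L_n\phi)\le\kappa\alpha+E_0(L_n-\kappa)_+\to\kappa\alpha+E\{\lambda(Z)-\kappa\}_+=\Phi(\omega_0-z_\alpha).$$

By Lemma A.4, the test based on $T_n$ attains this limit, both with the exact null quantile and with $\omega z_\alpha$.

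Finally, let $\omega_0=\infty$ and fix $t>0$. Use only the first $\lceil t\sqrt{2p}/\tau\rceil$ observations. Since $\tau^2/p\le Cd/p\to0$, the corresponding value of $\omega$ tends to $t$. Hence $\liminf\pi_n\ge\Phi(t-z_\alpha)$. Letting $t\to\infty$ gives $\pi_n\to1$. ∎

**Proof of Corollary 2.2.** Standardize $y$ to mean zero and variance one, and work under $P_0$. Since the two halves are disjoint, we can write

$$\binom n2\widehat T=\sum_{a<b}c_{ab}\,x_a^Tx_b,\qquad c_{ab}=\sum_{i<j}w_{ij}^{ab}\,u_n\tilde y_i\tilde y_j .$$

The weights are nonrandom. They equal $1+O(n^{-1})$, $O(n^{-1})$ or $O(n^{-2})$ according as $\{i,j\}$ and $\{a,b\}$ share two, one or no indices. The products $y_iy_j$ are orthonormal, and $\|u_n\tilde y_i\tilde y_j-y_iy_j\|_2=O(n^{-1/2})$. Hence $\|c_{ab}-y_ay_b\|_2=O(n^{-1/2})$.

The variables $x_a^Tx_b$ are orthogonal, have variance $p$, and are independent of the responses. Therefore

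$$\frac{n\widehat T}{\sqrt{2p}}=Z_n+o_p(1),\qquad Z_n=\Big\{p\binom n2\Big\}^{-1/2}\sum_{a<b}x_a^Tx_b\,y_ay_b .$$

The correlation between $Z_n$ and $T_n$ is the ratio in (3). Thus $Z_n=T_n/\omega+o_p(1)$.

Next, $E_0|(\tilde x_i^T\tilde x_j)^2-(x_i^Tx_j)^2|=O(p/\sqrt n)$. The variables $(x_i^Tx_j)^2$ are pairwise independent, with mean $p$ and variance at most $2p^2$. Hence $W_n/p\to1$ in probability. Bounded kurtosis gives $S_*\to1$ in probability.

The ECDM statistic thus equals $T_n/\omega+o_p(1)$ under $P_0$, and also under $P$ by (A.7). The result follows from Theorem 2.2. ∎

**Proof of Theorem 3.1.** Since $\tau\le\sqrt p$, the quantity $C_\star$ is bounded away from zero. Thus $d/p\to0$, and $\tau^2\le Cd$ gives $C_\star\to\infty$. Fix $\epsilon\in(0,1)$. For $n=\lceil(1\pm\epsilon)C_\star\rceil$, Theorem 2.2 gives

$$\pi_n\to\Phi\{z_\beta\pm\epsilon(z_\alpha+z_\beta)\}.$$

As $\pi_n$ is nondecreasing in $n$, the result follows. ∎

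We now turn to Section 4. Let $f$ be one density as in (A-iii). All norms below are $L^2$ norms under powers of $P_0$. The Poincaré inequality on the sphere gives $\|f\|^2\le1+2\Lambda^2$.

The group $SO(p)$ acts on $L^2(P_0^j)$ by rotating $x_1,\dots,x_j$ together. Let $\Pi$ be the projection onto its invariant functions. Let $X_{ab}$, $a<b$, generate the rotations in the coordinate planes, and put $\mathcal C=-\sum_{a<b}X_{ab}^2$. On an irreducible component with highest weight $(\lambda_i)$, the operator $\mathcal C$ is the scalar $\sum_i\lambda_i(\lambda_i+p-2i)$. This scalar is at least $p-1$ unless the component is trivial.

Call $u\in L^2(P_0^j)$ *centered* if its $P_0$-integral in each argument is zero. For a permutation-symmetric, $SO(p)$-invariant $\phi\in L^2(P_0^n)$ and $j\le n$, put

$$\ell_j(u)=\langle\phi,\ u\otimes f^{\otimes(n-j)}\rangle .$$

**Lemma A.5.** *There is a linear map $\mathcal T:L^2(P_0^j)\to L^2(P_0^{j+1})$, not depending on $n$ or $\phi$, that preserves centered functions and satisfies*

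$$\|\mathcal Tu\|^2\le\frac{2\Lambda^2}{p-1}\|u\|^2,\qquad \ell_j(u)=\ell_j(\Pi u)+(n-j)\,\ell_{j+1}(\mathcal Tu).$$

*The last term is absent when $j=n$.*

**Proof of Lemma A.5.** First let $u$ lie in a finite-dimensional invariant subspace. Put

$$v=\mathcal C^{-1}(u-\Pi u),\qquad \mathcal Tu=\sum_{a<b}X_{ab}v\otimes X_{ab}f .$$

A combination $\sum_{a<b}c_{ab}X_{ab}$ with $\sum c_{ab}^2=1$ differentiates along $Bx$, where $B$ is skew-symmetric and $\|B\|_F^2=2$. Hence

$$\Big\|\sum_{a<b}c_{ab}X_{ab}f\Big\|^2\le\Lambda^2E_0\|Bx\|^2=2\Lambda^2 .$$

So the Gram matrix of the functions $X_{ab}f$ has operator norm at most $2\Lambda^2$. It follows that

$$\|\mathcal Tu\|^2\le2\Lambda^2\sum_{a<b}\|X_{ab}v\|^2=2\Lambda^2\langle v,\mathcal Cv\rangle\le\frac{2\Lambda^2}{p-1}\|u\|^2 .$$

Since $\phi$ is invariant, it is orthogonal to $X_{ab}(w\otimes f^{\otimes(n-j)})$. The product rule and the symmetry of $\phi$ give

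$$\ell_j(X_{ab}w)=-(n-j)\,\ell_{j+1}(w\otimes X_{ab}f).$$

Taking $w=X_{ab}v$ and summing over $a<b$ proves the identity.

The group action commutes with integration in each argument, and $\int X_{ab}f\,dP_0=0$. Thus $\mathcal T$ preserves centered functions. By the Peter–Weyl theorem, the functions $u$ considered are dense, so all assertions extend by continuity. ∎

**Proof of Theorem 4.1.** Here $C$ may depend on $k$, $b$ and $\Lambda$. Averaging over permutations, we may assume that $\phi$ is symmetric. Put $h=g-f$. Every density $f+th$, $0\le t\le1$, satisfies (A-iii). It suffices to bound the derivative in $t$ of the expectation of $\phi$, uniformly in $t$. Writing $f$ for $f+th$, this derivative is $n\ell_1(h)$.

Let $u_1=h$ and $u_{j+1}=\mathcal Tu_j$. Let $w_j$ be the average of $\Pi u_j$ over permutations of its arguments. All these functions are centered. With $(n)_j=n(n-1)\cdots(n-j+1)$, Lemma A.5 gives

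$$n\ell_1(h)=\sum_{j=1}^k(n)_j\,\ell_j(w_j)+(n)_{k+1}\,\ell_{k+1}(u_{k+1}), \tag{A.10}$$

where terms of index greater than $n$ are absent. It also gives

$$\|u_{k+1}\|\le Cp^{-k/2}\|h\|. \tag{A.11}$$

We next bound $w_j$. By assumption, $h(\cdot,y)$ has harmonic components only of degrees $l\ge k$. Hence $\langle h,h\circ O\rangle$ is a combination of functions $\langle Y,Y\circ O\rangle$, with unit $Y\in\mathcal H_l$ and $l\ge k$. The weights are nonnegative and sum to $\|h\|^2$. For $O$ Haar distributed on $SO(p)$, Schur orthogonality shows that

$$w\mapsto(\dim\mathcal H_l)\,E\{\langle Y,Y\circ O\rangle\;w\circ O\}$$

is an orthogonal projection. By (A.1), every $w$ therefore satisfies

$$\|\Pi(h\otimes w)\|^2=E\{\langle h,h\circ O\rangle\langle w,w\circ O\rangle\}\le Cp^{-k}\|h\|^2\|w\|^2 .$$

The functions $w_j$ do not depend on $n$ or $\phi$. We may thus apply (A.10) with sample size $j\le k$ and with $w_j$ in place of $\phi$. Its last term is then $j!\,\|w_j\|^2$, and Schwarz's inequality gives

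$$\|w_j\|\le C\|\Pi(h\otimes f^{\otimes(j-1)})\|+C\sum_{i<j}\|w_i\| .$$

By induction,

$$\|w_j\|\le Cp^{-k/2}\|h\|\qquad(j\le k). \tag{A.12}$$

Return to the original $n$ and $\phi$. For centered $u$, let $U$ be the sum of $(u/f^{\otimes j})(\xi_{i_1},\dots,\xi_{i_j})$ over all ordered tuples of distinct indices. Under the density $f^{\otimes n}$, we have $(n)_j\ell_j(u)=E(\phi U)$. Terms of $U$ with different index sets are orthogonal. Since $0\le\phi\le1$ and $f\ge b$,

$$|(n)_j\,\ell_j(u)|^2\le EU^2\le j!\,n^jb^{-j}\|u\|^2 .$$

Combining this with (A.10)–(A.12) gives $|n\ell_1(h)|\le Cn^{(k+1)/2}p^{-k/2}\|h\|$. Integration over $t$ completes the proof. ∎

**Proof of Theorem 4.2.** The density of $P_a$ is $1+y\,a(t)$, with $\mu$ uniform on $\{\pm1\}$. The function $h_j(t)$ lies in $\mathcal H_j$. Hence the two models have the same conditional moments of order less than $k$, and (i) follows from Theorem 4.1.

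For (ii), discard observations so that the sample size is $2n'$, with $n'/p\to0$ and $n'/p^{k/(k+1)}\to\infty$. Let $S=\sum_{j\le n'}y_jx_j$ and $\hat v=S/\|S\|$. The first coordinate of $S$ is $n'a_1+O_p(\sqrt{n'})$. Also,

$$\|S\|^2-n'p=\sum_{i\ne j\le n'}y_iy_j\,x_i^Tx_j$$

has mean $O(n'^2)$ and variance $O(n'^3+n'^2p)$. Thus, under either model, the first coordinate of $\hat v$ is

$$\rho=a_1\sqrt{n'/p}\,\{1+o_p(1)\}.$$

By the Funk–Hecke formula and Laplace's integral representation, a new observation from $P_a$ satisfies

$$E\{y\,h_k(\hat v^Tx)\mid\hat v\}=a_k\,E_\zeta\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\big)^k .$$

Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Since $E|\zeta|^j=O(p^{-j/2})$ and $|\rho|\sqrt p\to\infty$ in probability, the right side is $a_k\rho^k\{1+o_p(1)\}$. The conditional second moment of $y\,h_k(\hat v^Tx)$ is one. Therefore the invariant statistic

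$$\Big(a_1\sqrt{n'/p}\Big)^{-k}\frac1{n'}\sum_{j=n'+1}^{2n'}y_j\,h_k(\hat v^Tx_j)$$

equals $a_k+o_p(1)+O_p\{(p^k/n'^{\,k+1})^{1/2}\}=a_k+o_p(1)$ under $P_a$. In the same way, it equals $a'_k+o_p(1)$ under $P_{a'}$. Choosing the nearer of $a_k$ and $a'_k$ gives the required test. ∎
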